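\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\widehat{\mathrm{ALG}}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\BIP}{\mathrm{BIP}}
\newcommand{\LIP}{\mathrm{LIP}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\title{The Sharp Price of Priors for Noisy Improving Bandits:\\ Every Noise Level, Every Horizon, and the Leading Constant}
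\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An improving bandit has $k$ arms whose rewards grow concavely with the number of times they are pulled. Li (2026) showed that under multiplicative noise of a fixed level $\varepsilon$, an algorithm told neither the scale nor the envelope exponent of the best arm pays an extra factor $\Theta_\varepsilon(\sqrt{\log k/\log\log k})$ in competitive ratio, in the worst case over horizons $T\ge16k$. The dependence on $\varepsilon$ and the case of short horizons were left open. We determine this price up to absolute constants for all $k$, all $T$ and all $\varepsilon\in[0,1/2]$, and up to a factor $1+o(1)$ whenever it diverges. For every $T\ge k$ the price is bounded exactly when $\varepsilon=O(1/\log k)$, and as $\varepsilon\ln k\to\infty$ it equals
\[
(1+o(1))\sqrt{\frac{\varepsilon\ln k}{2(1-\varepsilon)\ln(\varepsilon\ln k)}} .
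\]
For shorter horizons the relevant quantity is $\varepsilon\ln(T/\sqrt k)$. The optimal order is attained without knowing the horizon. Not knowing the noise level does have a cost: for $T\ge k$, the best algorithm that must serve all $\varepsilon$ at once loses a further factor $\Theta(\sqrt{\log\log\log k})$. We determine that factor at every horizon as well.
\end{abstract}

\section{Introduction}

In the \emph{improving multi-armed bandits} problem of Heidari, Kearns and Roth~\cite{HKR16} and Patil et al.~\cite{Pat23}, a learner divides $T$ pulls among $k$ arms. The $t$-th pull of arm $i$ pays $f_i(t)$, where $f_i$ is unknown, nondecreasing and concave. Performance is measured by the ratio between the total reward of the best arm and the expected reward of the learner.

Blum and Ravichandran~\cite{BR25} showed that on long horizons the best randomized ratio is $\Theta(\sqrt k)$ when the final value $m$ of the best arm is given, and they introduced a model with adversarial multiplicative noise $1\pm\varepsilon$. Blum, Garicano, Ravichandran and Sharma~\cite{BGRS26} obtained the order $k^{\beta/(1+\beta)}$ for curves lying above a power law with exponent $\beta$. Li~\cite{Li26} proved that without noise one algorithm, reading neither $m$ nor $\beta$, has the optimal order $k^{\beta/(1+\beta)}+k/T$ for all $\beta$, and that this fails under noise. Write $\phi_\varepsilon(k)$ for the unavoidable extra factor, in the worst case over $T\ge16k$, and $\Phi(k)=\sqrt{(1+\ln k)/\ln(e+\ln k)}$. Theorems~5.5 and~5.6 of~\cite{Li26} give
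\begin{equation}\label{eq:li}
\frac{\varepsilon}{8192}\,\Phi(k)\ \le\ \phi_\varepsilon(k)\ \le\ 64\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\Phi(k),
\end{equation}
the lower bound being proved for $k\ge k_0(\varepsilon)$ and at one horizon for each $k$. Proposition~5.8 there gives a bounded price when $\varepsilon\min\{k,T\}=O(1)$. To our knowledge these are the best existing bounds. The first two open problems of~\cite{Li26} ask for the true dependence on $\varepsilon$ and for the price when $T<16k$.

We answer both questions and also find the leading constant. The answer is expressed through
\begin{equation}\label{eq:par}
L=\ln k,\qquad U=\ln\max\Big\{1,\frac{\min\{k,T\}}{\sqrt k}\Big\},\qquad \ell=\ln(e+\varepsilon U),\qquad \nu=\frac{2\ell}L,
\end{equation}
\begin{equation}\label{eq:psi}
W=\int_0^Ue^{-\nu u}\,du,\qquad \Psi=\Psi_\varepsilon(k,T)=\sqrt{1+\frac{\varepsilon}{1-\varepsilon}\,W}.
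\end{equation}
Let $\phi_\varepsilon(k,T)$ be the price at the single horizon $T$; it is defined in Section~\ref{sec:model}.

\paragraph{Our results.}
\begin{enumerate}[leftmargin=*]
\item \textbf{A random burn-in gives the optimal order (Section~\ref{sec:order}).} For all $k\ge2$, $T\ge1$ and $\varepsilon\in[0,\frac12]$, a \emph{burn-in probing} algorithm has price $O(\Psi)$ with an absolute constant, even if $T$ is unknown (Theorems~\ref{thm:order} and~\ref{thm:anytime}). On long horizons this enlarges the range of bounded price from $\varepsilon=O(1/k)$ to $\varepsilon=O(1/\log k)$, which is best possible.
\item \textbf{The price is asymptotically $\Psi$ (Section~\ref{sec:sharp}).} Our main result, Theorem~\ref{thm:main}, is that $\phi_\varepsilon(k,T)=\Theta(\Psi)$ for all parameters and $\phi_\varepsilon(k,T)/\Psi\to1$ uniformly as $\Psi\to\infty$. For fixed $\varepsilon\in(0,\frac12]$ it replaces~\eqref{eq:li} by
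\[
\phi_\varepsilon(k)=(1+o(1))\sqrt{\frac{\varepsilon}{2(1-\varepsilon)}}\ \Phi(k).
\]
The same value holds at every individual horizon $T\ge k^{1/2+c}$, for any fixed $c>0$, and one algorithm attains it for every fixed $\varepsilon$ (Corollary~\ref{cor:fixed}).
\item \textbf{The noise level is not free (Section~\ref{sec:eps}).} If a single algorithm must be within a factor $\chi$ of $\phi_\varepsilon(k,T)$ for all $\varepsilon\in[0,\frac12]$, including levels that shrink with $k$, then the best $\chi$ has order $\sqrt{\ln(e+U\ln(e+U)/L)}$ (Theorem~\ref{thm:eps}). For $T\ge k$ this is $\Theta(\sqrt{\log\log\log k})$.
\end{enumerate}

\paragraph{Where does the price come from?}
Suppose an algorithm aims to earn a fraction $z$ of the optimum. It should be willing, with probability about $z$, to follow a growing arm to the depth $x(z)$ at which the best arm must reach $zm$. Noise can conceal the growth of the best arm, but only during the first $O(\varepsilon x(z))$ pulls. These pulls must be made blindly, at a total cost of order $k\varepsilon\int x(z)\,dz$. Any further pull can be charged to observed growth. Those charges telescope and cost only $k\sup_z zx(z)$. The two costs account for the two terms of $\Psi^2$. The leading constant requires one more idea: an optimal algorithm explores for almost the whole horizon, and its analysis must count the reward collected while exploring.

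\paragraph{Organization.} Definitions are in Section~\ref{sec:model}. Sections~\ref{sec:order}, \ref{sec:sharp} and~\ref{sec:eps} prove the three results in turn. Section~\ref{sec:discussion} relates the methods to earlier work and lists what remains open.

\section{Model and conventions}\label{sec:model}

The model is that of~\cite{BR25,Li26}. There are $k\ge2$ arms and $T\ge1$ pulls. Each curve $f_i:\{0,\dots,T\}\to[0,\infty)$ has $f_i(0)=0$ and nonnegative, nonincreasing increments. A \emph{comparator} $*$ is an arm maximizing $\sum_{t\le T}f_i(t)$; we assume that this maximum is positive and put $m=f_*(T)$. The other arms are \emph{decoys}. If a procedure leaves pulls unused, they are spent arbitrarily at the end. To \emph{commit} to an arm is to give it all remaining pulls.

\paragraph{Noise model.} Fix $\varepsilon\in[0,\frac12]$ and put
\[
a=1-\varepsilon,\qquad b=1+\varepsilon,\qquad \eta=\frac ba-1=\frac{2\varepsilon}{1-\varepsilon},\qquad\text{so that}\quad \Psi^2=1+\frac{\eta W}2 .
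\]
Before the run, an adversary fixes the curves and a table $\hat f_i(t)\in[af_i(t),bf_i(t)]$. The algorithm sees and receives the values $\hat f$. Its total reward is $\ALG_T$, and the benchmark is $\hat R=\sum_{t\le T}\hat f_*(t)$. We write $F_i(n)=\max_{t\le n}\hat f_i(t)$, with $F_i(0)=0$.

\paragraph{Envelope exponent.} An arm satisfies $\LE(\beta)$, for $\beta\in(0,1]$, if $f_i(t)\ge f_i(T)(t/T)^\beta$ for all $t\le T$~\cite{BGRS26}. Concavity gives $\LE(1)$. Put $q_\beta=k^{-\beta/(1+\beta)}$ and $Q_\beta=Q_\beta(k,T)=\min\{q_\beta,T/k\}$. It is convenient to parametrize $\beta$ by $u\in[0,L/2)$:
\begin{equation}\label{eq:u}
q=q_\beta=\frac{e^u}{\sqrt k},\qquad \frac1\beta=1+\xi,\qquad \xi=\frac{4u}{L-2u},\qquad q^\xi=e^{-2u}.
\end{equation}

\paragraph{The price of adaptation.} No algorithm in this paper reads $m$ or $\beta$. Define
\[
\price_\varepsilon(\cA)=\sup\frac{\hat R\,Q_\beta(k,T)}{\E[\ALG_T]},\qquad \phi_\varepsilon(k,T)=\inf_{\cA}\price_\varepsilon(\cA).
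\]
The supremum is over $\beta$, instances with a comparator satisfying $\LE(\beta)$, and noise tables of level $\varepsilon$. The infimum is over randomized algorithms that may read $k$, $T$ and $\varepsilon$. For this class, the uniform price of~\cite{Li26} is $\phi_\varepsilon(k)=\sup_{T\ge16k}\phi_\varepsilon(k,T)$.

Increasing $\beta$ weakens $\LE(\beta)$ and does not change $Q_\beta$ as long as $q_\beta\ge T/k$. In upper bounds we may therefore assume that
\begin{equation}\label{eq:wlog}
u\le U\ \text{ and }\ Q_\beta=q\quad\text{if }T\ge\sqrt k,\qquad\qquad \beta=1\quad\text{if }T<\sqrt k .
\end{equation}

\begin{lemma}[the rate]\label{lem:rate}
The quantities in \eqref{eq:par} and \eqref{eq:psi} satisfy the following.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $\frac U{2\ell}\le\frac12\min\{U,1/\nu\}\le W\le\min\{U,1/\nu\}$, and $\int_0^Ue^{-c\nu u}du\le W/c$ for $0<c\le1$.
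\item $\ell-1-\ln\ell\le2\ln\Psi\le\ell+1$, and $\Psi^2\le1+W$.
\item If $\Psi\to\infty$, then $k,T,U,W,\ell\to\infty$, $2\ln\Psi\sim\ell$, $\ln\Psi=o(W)$ and $\nu\ln\Psi\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), use $W=(1-e^{-\nu U})/\nu$, the bound $U\le L/2$, and a change of variable. For (2), part (1) gives $e^{\ell-1}/\ell\le1+\varepsilon U/(2\ell)\le\Psi^2\le1+2\varepsilon U\le2e^\ell$; also $\eta\le2$. Part (3) follows from (1), (2) and $\ell\le\ln(e+L)$.
\end{proof}

\paragraph{Prior results used.} The proofs rely on one external statement.
\begin{itemize}[leftmargin=*]
\item \cite[Cor.~3.7]{Li26}, building on~\cite[Thm.~3]{BR25}: for all $k$ and $T$, every randomized algorithm has competitive ratio at least $\max\{\sqrt k/3,k/T\}$ on some noiseless instance. The table $\hat f=f$ is always allowed, so taking $\beta=1$ gives $\phi_\varepsilon(k,T)\ge1/3$.
\end{itemize}
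The normalization by $Q_\beta$ is the natural one because the optimal noiseless ratio for known $\beta$ is $\Theta(1/Q_\beta)$ at every horizon~\cite[Thm.~3.13]{Li26}.

\section{A random burn-in gives the optimal order}\label{sec:order}

\subsection{Concavity and greedy runs}

For $\delta=1/J$ with $J\ge2$ an integer, and for $n\ge1$, define the observed growth
\[
G_i^\delta(n)=\frac{F_i(n)-F_i(\lfloor\delta n\rfloor)}n .
\]

\begin{lemma}[basic facts]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $af_i(n)\le F_i(n)\le bf_i(n)$, and every pull of arm $i$ after the $n$-th pays at least $F_i(n)/3$.
\item If $f_i(t)\ge\mu t/T$ for all $t$, then the first $\lceil T/2\rceil$ pulls of $i$ pay at least $\mu T/16$ in total, and the first $T$ pay at least $\mu T/4$. Moreover $mT/4\le\hat R\le bmT$.
\item Suppose $f_i(t)\ge\mu(t/T)^\beta$ for all $t$. Let $0<V<V'\le\mu$ and $x=T(V'/\mu)^{1/\beta}$. If $n\ge1$ and $f_i(n)\le V$, then $n<x$ and $f_i(n)-f_i(s)\ge(n-s)(V'-V)/x$ for $0\le s\le n$.
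\item For $v>0$, $\sum_{n\ge1:\,F_i(n)<v}G_i^\delta(n)\le(J-1)v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (1) and (2) follow from monotonicity, $\LE(1)$, $a\ge\frac12$ and $a/b\ge\frac13$. For (3), let $d=\lceil x\rceil\le T$. Then $f_i(d)\ge V'$, so both $n$ and $d-n$ lie in $[1,d-1]$, and $d-1<x$. The slope of $f_i$ on $[n,d]$ is thus at least $(V'-V)/x$, and earlier increments are no smaller. For (4), the increment $F_i(t)-F_i(t-1)$ occurs in $G_i^\delta(n)$ only for $t\le n<Jt$. There are $(J-1)t$ such indices, and each carries a coefficient at most $1/t$.
\end{proof}

Both of our algorithms use \emph{greedy runs}. Each arm $i$ of some set has a key $K_i(n)\in[0,\infty]$ depending only on its own random weight and its first $n$ observations, with $K_i(0)=\infty$. At each step the arm with the largest current key is pulled, and ties are broken by index. A run has at most $T$ steps; a run on the empty set makes no pulls. Keys need not be monotone. For $\lambda,v>0$ let
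\begin{equation}\label{eq:N}
N_i=\min\{n\ge1:\ K_i(n)<\lambda\ \text{ or }\ F_i(n)\ge v\ \text{ or }\ n=T\}.
\end{equation}
For an arm that the algorithm excludes we set $N_i=0$.

\begin{lemma}[greedy runs]\label{lem:greedy}
Fix the weights.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The decoy pulls in a run containing $*$ are an initial segment of the pulls in the run of the same length with $*$ deleted.
\item If arm $i$ is pulled more than $N_i$ times and all its observations are below $v$, then at some step all current keys were below $\lambda$. In that case every arm $j$ of the set is pulled at least $N_j$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
Pulling $*$ changes no decoy's key, and a decoy is pulled only when it ranks first among the decoys. This gives (1). In (2), $K_i(N_i)<\lambda$, and this was the largest key when $i$ received pull number $N_i+1$. An arm $j$ whose current key is below $\lambda$ has been pulled at least $N_j$ times.
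\end{proof}

\subsection{Burn-in probing}

A \emph{profile} is a nonincreasing function $D:(0,1)\to[0,\infty)$ with $k\int_0^1D\le T/16$.

\begin{algorithm}[h]
\caption{$\BIP(D)$ (burn-in probing). Reads $k$, $T$ and a profile $D$.}
\begin{algorithmic}[1]
\State If $T\le3$, commit to a uniformly random arm.
\State Otherwise draw independent $Z_i\sim\mathrm{Unif}(0,1)$ and include arm $i$ if $Z_i\le\theta:=\min\{\frac12,\frac T{32k}\}$.
\State Make a greedy run of $\lfloor T/2\rfloor$ steps on the included arms, with $K_i(n)=\infty$ for $n\le D(Z_i)$ and $K_i(n)=G_i^{1/2}(n)/Z_i$ for $n>D(Z_i)$.
\State Commit to an arm with the largest observation (to any arm if none was included).
\end{algorithmic}
\end{algorithm}

With $D=0$ this is essentially the half-window rule that \cite[Example~5.2]{Li26} shows to fail. The repair is to let one weight $Z_i$ set both the priority of an arm and the number of pulls it receives before it is judged.

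In the next two lemmas $*$ is any designated arm with
\begin{equation}\label{eq:mu}
f_*(t)\ge\mu(t/T)^\beta\qquad(0\le t\le T)
\end{equation}
for some $\mu>0$. It need not be optimal, and ``decoy'' means any other arm.

\begin{lemma}[core guarantee]\label{lem:core}
Let $T\ge4$, $0<z\le\min\{\theta,\frac18\}$ and $x=Tz^{1/\beta}$. If $kzx\le T/128$ and $D(z)\ge8\varepsilon x$, then $\BIP(D)$ has $\E[\ALG_T]\ge z\mu T/96$.
\end{lemma}
\begin{proof}
Put $V=z\mu/2$, $v=aV$ and $\lambda=V/(4xz)$, and define $N_i$ by~\eqref{eq:N}.

\emph{The designated arm.} Suppose $Z_*\le z$, $n\ge1$ and $F_*(n)<v$. Then $f_*(n)<V$, so Lemma~\ref{lem:basic}(3) applies with $V'=2V$; in particular $n<x\le T/8$. If $K_*(n)$ is finite, then $n>D(z)\ge8\varepsilon x$. With $s=\lfloor n/2\rfloor$,
\[
F_*(n)-F_*(s)\ \ge\ b\big(f_*(n)-f_*(s)\big)-2\varepsilon f_*(n)\ \ge\ \frac{nV}{2x}-2\varepsilon V\ \ge\ \frac{nV}{4x}.
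\]
Hence $K_*(n)\ge\lambda$ until $*$ produces an observation of at least $v$.

\emph{The decoys.} An included decoy has
\[
N_i\le1+D(Z_i)+\#\{n\ge1:F_i(n)<v,\ G_i^{1/2}(n)\ge\lambda Z_i\}.
\]
By Lemma~\ref{lem:basic}(4), the last term has mean at most $v/\lambda\le4xz$. Thus $\E\sum_{i\ne*}N_i\le\frac T{32}+\frac T{16}+\frac T{32}=\frac T8$, and $\mathcal C=\{\sum_{i\ne*}N_i\le T/4\}$ has probability at least $\frac12$. Let $\mathcal B$ be the event that the run with $*$ deleted sees an observation of at least $v$. Both events depend only on the decoys' weights.

\emph{Rewards.} On $\mathcal B\cap\{Z_*>\theta\}$ the commit phase earns at least $(T/2)(v/3)\ge z\mu T/24$. On $(\mathcal C\setminus\mathcal B)\cap\{Z_*\le z\}$, all decoy observations are below $v$ by Lemma~\ref{lem:greedy}(1). If $*$ also stayed below $v$, its key would always be at least $\lambda$. By Lemma~\ref{lem:greedy}(2) the run would then have fewer than $T/8+T/4\le\lfloor T/2\rfloor$ steps, which is impossible. So the algorithm commits to $*$ and earns at least $\mu T/16$. Altogether
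\[
\E[\ALG_T]\ \ge\ \frac{z\mu T}{48}\Pr(\mathcal B)+\frac{z\mu T}{16}\Pr(\mathcal C\setminus\mathcal B)\ \ge\ \frac{z\mu T}{96}.\qedhere
\]
\end{proof}

\begin{lemma}[sufficient profiles]\label{lem:profile}
Let $A\ge32\Psi$, and let $D$ be a profile such that
\begin{equation}\label{eq:profile}
kzD(z)\ \ge\ 8\varepsilon TA^{-2}e^{-\nu u/2}\qquad\text{at } z=\frac{e^u}{A\sqrt k},\quad\text{for all }0\le u\le U .
\end{equation}
Under \eqref{eq:mu}, $\BIP(D)$ has $\E[\ALG_T]\ge\mu TQ_\beta/(96A)$. In particular its price is at most $144A$.
\end{lemma}
\begin{proof}
For $T\le3$ the algorithm earns at least $\mu T/(4k)\ge\mu TQ_\beta/12$ in expectation. Let $T\ge4$ and assume~\eqref{eq:wlog}. We check the hypotheses of Lemma~\ref{lem:core} for $z=Q_\beta/A\le\min\{\theta,\frac18\}$.

If $T\ge\sqrt k$, then \eqref{eq:u} gives $kzx=TA^{-2-\xi}\le T/128$. Lemma~\ref{lem:rate}(2) gives $\ln A\ge\ell/4$, so $\xi\ln A\ge\nu u/2$, and \eqref{eq:profile} yields $D(z)\ge8\varepsilon x$.

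If $T<\sqrt k$, then $x=Tz$ and $z\le z_0:=1/(A\sqrt k)$. Hence $kzx\le TA^{-2}$ and $D(z)\ge D(z_0)\ge8\varepsilon Tz_0\ge8\varepsilon x$.

For the price, take $\mu=m$ and use $\hat R\le\frac32mT$.
\end{proof}

\begin{theorem}[all noise levels and horizons]\label{thm:order}
For all $k\ge2$, $T\ge1$ and $\varepsilon\in[0,\frac12]$, we have $\phi_\varepsilon(k,T)\le4608\,\Psi_\varepsilon(k,T)$.
\end{theorem}
\begin{proof}
Take $A=32\Psi$ and
\[
D(z)=\frac{8\varepsilon T}{A\sqrt k}\,\max\{1,A\sqrt k\,z\}^{-1-\nu/2}\ \one\{A\sqrt k\,z\le e^U\}.
\]
Condition \eqref{eq:profile} holds with equality. The function $D$ is a profile, since by Lemma~\ref{lem:rate}(1)
\[
k\int_0^1D=\frac{8\varepsilon T}{A^2}\Big(1+\int_0^Ue^{-\nu u/2}du\Big)\le\frac{8\varepsilon T(1+2W)}{A^2}\le\frac{16T\Psi^2}{A^2}=\frac T{64}.\qedhere
\]
\end{proof}

\subsection{Unknown horizon}

\begin{theorem}[anytime version]\label{thm:anytime}
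An algorithm that reads only $k$ and $\varepsilon$ has price $O(\Psi_\varepsilon(k,T))$ at every horizon $T$, with an absolute constant.
\end{theorem}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:order} afresh in phases of lengths $1,2,4,\dots$. The last completed phase has length $H>T/4$. Condition on the pull counts $n_i$ at its start. The phase faces the curves $g_i(0)=0$ and $g_i(t)=f_i(n_i+t)$ for $1\le t\le H$. These are concave, because $g_i(1)\ge f_i(1)$ dominates all later increments, and they are observed with noise level $\varepsilon$. Also $g_*(t)\ge f_*(t)\ge\frac m4(t/H)^\beta$. By Lemma~\ref{lem:profile} the phase earns in expectation at least
\[
\frac{(m/4)\,H\,Q_\beta(k,H)}{96\cdot32\,\Psi_\varepsilon(k,H)} .
\]
We have $Q_\beta(k,H)\ge Q_\beta(k,T)/4$. Replacing $T$ by $H$ lowers $U$ by at most $\ln4$, and hence lowers $\nu$ by a factor of at most $2$. Lemma~\ref{lem:rate}(1) then gives $\Psi_\varepsilon(k,H)\le\sqrt2\,\Psi_\varepsilon(k,T)$.
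\end{proof}

\section{The price is asymptotically \texorpdfstring{$\Psi$}{Psi}}\label{sec:sharp}

\subsection{Level-index probing}

Burn-in probing makes the same blind pulls whether an arm pays much or little. The next algorithm makes the depth roughly proportional to the observed reward. If the decoys pay well, exploring them is profitable. If they pay little, they are dismissed quickly and the comparator is more likely to be found. We bound the product of these two benefits from below.

The algorithm has an accuracy parameter $\delta=1/J$, with $J\ge2$ an integer, and a reference noise level $\varepsilon_0\in(0,\frac12]$. Let $h_0$ and $\nu_0$ be the values of $\Psi$ and $\nu$ at level $\varepsilon_0$, and set
\[
r=1+(1-\delta)\nu_0,\qquad \kappa=\frac1{\delta^2\varepsilon_0},\qquad \Gamma=\delta^{-6},\qquad y_-=h_0^{-2},\qquad y_+=\frac{e^U}{\sqrt{h_0}},\qquad z_\pm=\frac{y_\pm}{\sqrt k}.
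\]
For $n\ge1$ the \emph{index} and the key of arm $i$ are
\begin{equation}\label{eq:index}
I_i(n)=\max\Big\{\frac{\hat f_i(n)}n,\ \kappa G_i^\delta(n)\Big\},\qquad K_i(n)=\frac{I_i(n)}{(\sqrt k\,Z_i)^r}.
\end{equation}

\begin{algorithm}[h]
\caption{$\LIP(\delta,\varepsilon_0)$ (level-index probing). Reads $k$, $T$, $\delta$ and $\varepsilon_0$.}
\begin{algorithmic}[1]
\State Independently for each arm, draw $Z_i\sim\mathrm{Unif}(0,1)$ and an independent uniform group in $\{1,\dots,J\}$. Exclude the arm unless $z_-\le Z_i\le z_+$. Put $H=\lfloor\delta T\rfloor$.
\State Make a greedy run of $H$ steps on group $1$, with keys \eqref{eq:index}. Let $M$ be its largest observation ($M=0$ if the group is empty).
\State With probability $\delta$, \emph{stop early}: commit to an arm that produced $M$ (to any arm if there is none).
\State Otherwise make greedy runs of $H$ steps on groups $2,\dots,J$ in turn. As soon as an arm produces an observation of at least $\Gamma^2M$, commit to it.
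\end{algorithmic}
\end{algorithm}

\begin{theorem}[sharp upper bound]\label{thm:upper}
There are absolute constants $C$ and $\delta_0>0$ with the following property. For each $\delta=1/J\le\delta_0$ there is a number $h_\delta$ such that, if $\Psi_{\varepsilon_0}(k,T)\ge h_\delta$ and $\delta\varepsilon_0\le\varepsilon\le\varepsilon_0$, then
\[
\price_\varepsilon\big(\LIP(\delta,\varepsilon_0)\big)\le(1+C\delta)\,\Psi_\varepsilon(k,T).
\]
\end{theorem}

For the rest of this subsection $\delta$ is fixed and sufficiently small, and $h_0$ is sufficiently large in terms of $\delta$. The symbol $o(\cdot)$ refers to $h_0\to\infty$ and is uniform in all other parameters and in the instance. Constants in $O(\delta)$ are absolute.

Write $h=\Psi_\varepsilon(k,T)$, and let $\ell,\nu,W,\eta$ refer to the true level $\varepsilon$. The values of $\ell$ at $\varepsilon$ and $\varepsilon_0$ differ by at most $\ln(1/\delta)$. By Lemma~\ref{lem:rate}, the two values of $\nu$, and also those of $W$, therefore have ratio $1+o(1)$. It follows that
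\begin{equation}\label{eq:asym}
\begin{gathered}
h=\Theta_\delta(h_0),\qquad (1-\delta)\nu\le r-1\le(1-\delta/2)\nu,\\
y_-^{1-r}=1+o(1),\qquad \kappa/W=O_\delta(h_0^{-2}),\qquad \ln h_0=o(W).
\end{gathered}
\end{equation}
The algorithm is invariant under rescaling of rewards, so let $m=1$. Assume \eqref{eq:wlog} and put $z=q/h$. Our goal is $\E[\ALG_T]\ge(1-O(\delta))z\hat R$. For $\omega\in[z/\Gamma,\Gamma^3z]$ define
\[
\lambda(\omega)=\frac{\omega W\sqrt k}T,\qquad p(\omega)=(1-3\delta)\frac{bz^2}{2\omega}.
\]
Since $p(\omega)=\Theta_\delta(q/h_0)$ and $0\le u\le U$, we have $z_-=o(p(\omega))$ and $p(\omega)\le\min\{q,z_+\}$.

\begin{lemma}[the comparator's key]\label{lem:star}
If $Z_*\le p(\omega)$ and $F_*(n)<\Gamma^3z$, then $K_*(n)\ge\lambda(\omega)$.
\end{lemma}
\begin{proof}
Let $n\ge1$. Apply Lemma~\ref{lem:basic}(3) with $V=2\Gamma^3z$ and $V'=V/\delta=cz\le1$, where $c=2\Gamma^3/\delta$. Up to $n$, the curve $f_*$ has slope at least
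\[
\sigma=\frac{(1-\delta)(cz)^{-\xi}}T=\frac{(1-\delta)e^{2u}(h/c)^\xi}T\ \ge\ \frac{(1-\delta)e^{(1+r)u}}T .
\]
The last step uses $\xi\ln(h/c)\ge4u\ln(h/c)/L=(1+o(1))\nu u\ge(r-1)u$. With $s=\lfloor\delta n\rfloor$,
\[
(1-\delta)\sigma\ \le\ \frac1n\Big(\frac{\hat f_*(n)}a-\frac{F_*(s)}b\Big)\ \le\ \frac1b\Big(\eta\frac{\hat f_*(n)}n+G_*^\delta(n)\Big)\ \le\ (1+\delta)\frac\eta b\,I_*(n),
\]
because $1/\kappa\le\delta\eta$. Thus $I_*(n)\ge(1-3\delta)be^{(1+r)u}/(\eta T)$. Since $p(\omega)\le q$ and $r\ge1$, we also have $(\sqrt kZ_*)^r=e^{ru}(Z_*/q)^r\le e^{ru}p(\omega)/q$. Dividing, and using $2h^2\ge\eta W$,
\[
K_*(n)\ \ge\ \frac{(1-3\delta)bq^2\sqrt k}{\eta T\,p(\omega)}=\frac{2h^2\omega\sqrt k}{\eta T}\ \ge\ \lambda(\omega).\qedhere
\]
\end{proof}

For $v,\omega\in[z/\Gamma,\Gamma^3z]$, define $N_i=N_i(v,\omega)$ by \eqref{eq:N} with $\lambda=\lambda(\omega)$. It is a function of $Z_i$ alone. Put
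\[
E_i=\sum_{1\le n<N_i}\hat f_i(n),\qquad \cT=\E\sum_{i\ne*}N_i,\qquad \cE=\E\sum_{i\ne*}E_i .
\]
The next lemma says that decoys cannot absorb many pulls without paying for them.

\begin{lemma}[work versus reward]\label{lem:work}
For $v,\omega\in[z/\Gamma,\Gamma^3z]$:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $N_i=o(T)$ for every arm, including $*$, and every value of its weight;
\item $\cT\le\cE/w+(1+2\delta)\,wT/(4\omega)+o(T)$, uniformly in $w>0$;
\item $\cT\le2vT/\omega+o(T)$;
\item for fixed $v$, $\cT$ is continuous in $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $1\le n<N_i$, then $\lambda y_-^r\le I_i(n)\le\kappa v/n$. By \eqref{eq:asym},
\[
N_i\le1+\frac{\kappa vh_0^{2r}T}{\omega W\sqrt k}=1+O_\delta(T/\sqrt k)=o(T).
\]

(2) Let $S(t)=\Pr\big(z_-\le Z_i\le z_+,\ (\sqrt kZ_i)^r\le t\big)$. Then
\begin{equation}\label{eq:S}
\sqrt k\,S(t)\ \le\ \min\{t^{1/r},y_+\}\,\one\{t\ge y_-^r\}\ \le\ y_-^{1-r}t\ \le\ 2t .
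\end{equation}
The expected number of included arms is at most $kz_+\le T/\sqrt{h_0}=o(T)$. Therefore
\[
\cT-\frac{\cE}w\ \le\ o(T)+\sum_{i\ne*}\sum_{n=1}^{T-1}\Pr(N_i>n)\Big(1-\frac{\hat f_i(n)}w\Big)_+ ,
\]
and by the definition of the index,
\[
\Pr(N_i>n)\ \le\ S\Big(\frac{\hat f_i(n)}{\lambda n}\Big)+\one\{F_i(n)<v\}\,S\Big(\frac{\kappa G_i^\delta(n)}\lambda\Big).
\]
By \eqref{eq:S} and Lemma~\ref{lem:basic}(4), the second term sums over $i$ and $n$ to at most
\[
\frac{2\sqrt k\,\kappa v}{\delta\lambda}=\frac{2\kappa vT}{\delta\omega W}=o(T).
\]
For the first term, put $c_r=\max_{0\le s\le1}s^{1/r}(1-s)=\frac14+o(1)$ and
\[
\zeta(t)=\min\{c_rt^{-1/r},y_+\}\,\one\{t\le y_-^{-r}\}.
\]
By \eqref{eq:S}, $\sqrt k\,S(s/t)(1-s)_+\le\zeta(t)$ for all $s\ge0$ and $t>0$. Apply this with $s=\hat f_i(n)/w$ and $t=\lambda n/w$. As $\zeta$ is nonincreasing, the first term contributes at most
\[
\sqrt k\sum_{n\ge1}\zeta(\lambda n/w)\ \le\ \frac{\sqrt k\,w}\lambda\int_0^\infty\zeta=\frac{wT}{\omega W}\int_0^\infty\zeta .
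\]
We have $1\le y_+\le e^U$, because $1\le h_0^2\le1+U$. Split the integral at $t=y_+^{-r}$ and substitute $t=y^{-r}$ in the upper part:
\[
\int_0^\infty\zeta\ \le\ y_+^{1-r}+rc_r\int_{y_-}^{y_+}y^{-r}dy\ \le\ 1+rc_r\Big(4\ln h_0+\frac W{1-\delta}\Big)\ \le\ (1+2\delta)\frac W4 .
\]
Here the range $y\le1$ contributes at most $y_-^{1-r}\ln(1/y_-)\le4\ln h_0$, and the range $y\ge1$ is bounded using $r-1\ge(1-\delta)\nu$ and Lemma~\ref{lem:rate}(1). This proves (2).

(3) Take $w=2v$ in (2) and use $\cE\le v\cT$.

(4) For $1\le n<T$ we have $\Pr(N_i>n)=\one\{F_i(n)<v\}\,S(\min_{1\le t\le n}I_i(t)/\lambda)$, and $S$ is continuous. The probability $\Pr(N_i>0)$ does not depend on $\omega$.
\end{proof}

Let $M_j$ be the largest observation in an uninterrupted run of $H$ steps on group $j$ with $*$ deleted, and let $M_j=0$ if that set is empty. The variables $M_1,\dots,M_J$ are identically distributed. Let $\Sigma_j$ be the sum of $N_i(v,\omega)$ over the decoys of group $j$, so that $\E\Sigma_j=\delta\cT$. All of these depend only on the decoys' weights and groups.

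\begin{lemma}[finding the comparator]\label{lem:catch}
Let $v,\omega\in[z/\Gamma,\Gamma^3z]$. Suppose $M_j<v$ and $\Sigma_j\le(1-\delta)\delta T$, and that $*$ is in group $j$ with $z_-\le Z_*\le p(\omega)$. Then in an uninterrupted run of $H$ steps on group $j$, every decoy observation is below $v$ and $*$ produces an observation of at least $\Gamma^3z$.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:greedy}(1). If the second failed, the key of $*$ would stay at least $\lambda(\omega)$ by Lemma~\ref{lem:star}. Then $*$ would receive at most $N_*(\Gamma^3z,\omega)=o(T)$ pulls, and the decoys at most $\Sigma_j$ pulls by Lemma~\ref{lem:greedy}(2). The total is less than $H$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The decoys' randomness, the comparator's randomness and the coin for stopping early are independent. The comparator is excluded with probability at least $1-z_+=1-o(1)$. Recall that $T/4\le\hat R\le bT\le3T/2$. The first two cases show that stopping early already suffices unless $M_1$ is usually within a factor $\Gamma$ of $z$.

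\emph{Case 1: $\Pr(M_1\ge\Gamma z)\ge\delta^2$.} Consider the outcomes in which $M_1\ge\Gamma z$, the comparator is excluded and the algorithm stops early. They contribute at least
\[
\delta^2\cdot\frac12\cdot\delta\cdot\frac T2\cdot\frac{\Gamma z}3=\frac{zT}{12\delta^3}\ge z\hat R .
\]

\emph{Case 2: $\Pr(M_1<z/\Gamma)\ge\delta$.} Take $v=z/\Gamma$ and $\omega=\delta^4z$. Lemma~\ref{lem:work}(3) gives $\E\Sigma_1\le3\delta^3T$, so $\Pr(\Sigma_1>\delta T/2)\le6\delta^2\le\delta/2$. The decoys thus meet the hypotheses of Lemma~\ref{lem:catch} for $j=1$ with probability at least $\delta/2$. The comparator meets them with probability $\delta(p(\omega)-z_-)\ge z/(4\delta^3)$. If in addition the algorithm stops early, it commits to $*$. These outcomes contribute at least
\[
\frac\delta2\cdot\frac z{4\delta^3}\cdot\delta\cdot\frac T{16}=\frac{zT}{128\delta}\ge z\hat R .
\]

\emph{Case 3: neither holds.} Take $v=\Gamma z$. By Lemma~\ref{lem:work}(3) and (4), we can choose $\omega\in[\delta^4z,8\Gamma z]$ so that
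\[
\cT\le(1-2\delta)T,\qquad\text{with equality unless }\omega=\delta^4z .
\]
Let $\mathcal G$ be the event that
\[
M_1\ge z/\Gamma,\qquad \max_jM_j<\Gamma z,\qquad \max_j\Sigma_j\le(1-\delta)\delta T,\qquad \sum_{i\ne*}E_i\ge\cE-\delta\omega T .
\]
The first two conditions fail with total probability at most $\delta+J\delta^2=2\delta$. Each $\Sigma_j$ is a sum of independent nonnegative terms of size $o(T)$ and has mean at most $T$, so its variance is $o(T^2)$. Since $E_i\le vN_i$, the sum of the $E_i$ likewise has variance $o(v^2T^2)=o(\omega^2T^2)$. Chebyshev's inequality gives $\Pr(\mathcal G)\ge1-3\delta$.

Condition on any outcome of the decoys in $\mathcal G$, and on the algorithm not stopping early. Unless $*$ is included in group $1$, we have $M=M_1$. The commitment threshold $\Gamma^2M$ then lies in $[\Gamma z,\Gamma^3z)$, and no decoy reaches it. We count two disjoint contributions.

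First, suppose that $*$ is in a group $j\ge2$ and $z_-\le Z_*\le p(\omega)$. By Lemma~\ref{lem:catch}, the algorithm commits to $*$ by time $j\delta T$. It misses at most $j\delta T$ pulls of $*$, each worth at most $b$, so it earns at least $(\hat R-bj\delta T)_+$. Because $T/4\le\hat R\le bT$,
\[
\delta\sum_{j=2}^J(\hat R-bj\delta T)_+\ \ge\ \int_{2\delta}^1(\hat R-bTs)_+\,ds=\frac{(\hat R-2\delta bT)^2}{2bT}\ \ge\ (1-O(\delta))\frac{\hat R^2}{2bT}.
\]
Multiplying by $p(\omega)-z_-$, the first contribution is at least
\begin{equation}\label{eq:first}
(1-O(\delta))\,\frac{z^2\hat R^2}{4\omega T}.
\end{equation}
If $\omega=\delta^4z$, this is already at least $z\hat R$. So assume $\cT=(1-2\delta)T$.

Second, suppose that $*$ is excluded. Then no run is interrupted. In each nonempty group $H>\Sigma_j$, so some decoy $i$ is pulled more than $N_i$ times. By Lemma~\ref{lem:greedy}(2), every decoy $i$ is pulled at least $N_i$ times, and the reward is at least $\cE-\delta\omega T$. Lemma~\ref{lem:work}(2) with $w=2\omega$ gives
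\[
\cE\ \ge\ 2\omega\Big((1-2\delta)T-(1+2\delta)\frac T2-o(T)\Big)\ \ge\ (1-7\delta)\,\omega T .
\]
The second contribution is therefore at least $(1-O(\delta))\omega T$. Adding \eqref{eq:first}, the conditional expected reward is at least
\[
(1-O(\delta))\Big(\omega T+\frac{z^2\hat R^2}{4\omega T}\Big)\ \ge\ (1-O(\delta))\,z\hat R .
\]
The conditioning has probability $1-O(\delta)$, and $z=Q_\beta/\Psi$. This proves the theorem.
\end{proof}

\subsection{A matching lower bound}

We use the hidden-growth instances of~\cite[Thm.~5.6]{Li26} with three changes. The hidden prefix uses the full width of the noise band. A discovery is weighted by the time that remains to exploit it. Finally, the exponent ranges over a continuum, so that no constant is lost between scales.

\begin{lemma}[discounted discovery]\label{lem:hidden}
For every algorithm $\cA$ there is a nonincreasing $\pi:[0,\infty)\to[0,1]$ with $\int_0^\infty\pi\le T/(2k)$ and the following property. If $\price_\varepsilon(\cA)\le h$, then for all $\beta\in(0,1]$ and $v\in(0,1]$ with $x:=Tv^{1/\beta}\ge1$,
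\[
v+\pi(\eta x)\ \ge\ \frac{Q_\beta}h\,\max\Big\{\frac16,\ 1-3v^{1/\beta-1}\Big\}.
\]
If $\cA$ does not read $\varepsilon$, the same $\pi$ works for every $\varepsilon$.
\end{lemma}
\begin{proof}
Run $\cA$ with every observation equal to $1$. Let $\tau_{i,n}$ be the time of the $n$-th pull of arm $i$, or $\infty$ if there is none, and put
\[
\pi_n=\frac1k\sum_i\E\Big(1-\frac{\tau_{i,n}-1}T\Big)_+,\qquad \pi(y)=\pi_{\lfloor y\rfloor+2}.
\]
Each time $t\le T$ equals exactly one $\tau_{i,n}$, so $\sum_{n\ge1}\pi_n=(T+1)/(2k)$. Since $\pi_1\ge1/k$, we get $\int\pi\le T/(2k)$.

For $t\ge1$ let $g(t)=\min\{1/v,\ 1+(t-1)/x\}$. Give a uniformly random arm $*$ the curve $g/b$ and every other arm the constant curve $1/b$, all with value $0$ at $t=0$. These curves are concave because $x\ge1$. Moreover
\[
1+\frac{t-1}x\ \ge\ \max\Big\{1,\frac tx\Big\}\ \ge\ \Big(\frac tx\Big)^\beta=\frac1v\Big(\frac tT\Big)^\beta ,
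\]
so $g(T)=1/v$ and $*$ satisfies $\LE(\beta)$. Let all decoy observations be $1$. Let $\hat f_*(t)=1$ for $1\le t\le\lfloor\eta x\rfloor+1$ and $\hat f_*(t)=g(t)$ afterwards. The table is admissible because $1\le g(t)\le1+\eta=b/a$ on the prefix.

The real run makes the same choices as the all-ones run up to and including time $\tau=\tau_{*,\lfloor\eta x\rfloor+2}$. Its reward is therefore at most $T+(T-\tau+1)_+/v$. Averaging shows that for some position of $*$,
\[
\E[\ALG_T]\le\frac Tv\big(v+\pi(\eta x)\big).
\]
On the other hand $\hat R\ge T/(4bv)\ge T/(6v)$ by Lemma~\ref{lem:basic}(2). Also $\hat f_*(t)=1/v$ for all but at most $1+\max\{1/v-1,2\}x\le3x/v$ values of $t$. Hence $\hat R\ge(T/v)(1-3v^{1/\beta-1})$. Substituting these bounds in $\E[\ALG_T]\ge\hat RQ_\beta/h$ proves the lemma.
\end{proof}

\begin{theorem}[sharp lower bound]\label{thm:lower}
As $\Psi\to\infty$, $\phi_\varepsilon(k,T)\ge(1-o(1))\Psi$, uniformly in $k$, $T$ and $\varepsilon\in[0,\frac12]$.
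\end{theorem}
\begin{proof}
Fix $0<\delta\le\frac1{10}$ and let $\Psi$ be large. It suffices to show that if an algorithm has price at most $h$, with $1\le h\le\Psi$, then $h\ge(1-O(\delta))\Psi$. Put
\[
A=\frac{2h}{1-3\delta^2},\qquad u_1=\ln\frac1\delta,\qquad u_2=\min\{(1-\delta)U,\ \delta L\}.
\]
For $u\in[u_1,u_2]$ take $\beta,q,\xi$ as in \eqref{eq:u}, so that $Q_\beta=q$ and $\xi\le1$. Let $v=q/A$. Then
\begin{equation}\label{eq:x}
x(u)=Tv^{1/\beta}=\frac T{\sqrt k}\,e^{-u}A^{-1-\xi}.
\end{equation}
By Lemma~\ref{lem:rate}(3), $\ln x\ge\delta U-2\ln A\ge0$. Also $v^\xi\le e^{-2u}\le\delta^2$. Lemma~\ref{lem:hidden} gives $v+\pi(\eta x)\ge2v$, that is, $\pi(\eta x)\ge v$.

The function $y(u)=\eta x(u)$ satisfies $-y'\ge y$, because $\xi$ increases with $u$. Hence
\begin{equation}\label{eq:budget}
\frac T{2k}\ \ge\ \int_{u_1}^{u_2}y(u)\,\pi(y(u))\,du\ \ge\ \frac{\eta T}{kA^2}\int_{u_1}^{u_2}A^{-\xi}\,du .
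\end{equation}
Lemma~\ref{lem:rate}(2) gives $\ln A\le(1+o(1))\ell/2$, and $\xi\le4u/((1-2\delta)L)$. Thus $\xi\ln A\le(1+3\delta)\nu u$. Since $(1+3\delta)u_2\ge\min\{U,\delta L\}$,
\[
\int_{u_1}^{u_2}A^{-\xi}du\ \ge\ \frac1{1+3\delta}\int_0^{\min\{U,\delta L\}}e^{-\nu u}du-u_1\ \ge\ \frac{1-e^{-2\delta\ell}}{1+3\delta}\,W-u_1\ \ge\ (1-4\delta)W .
\]
The middle step is immediate if $U\le\delta L$, and otherwise it uses $W\le1/\nu$. Now \eqref{eq:budget} gives $A^2\ge2(1-4\delta)\eta W$. Therefore $h^2\ge(1-O(\delta))\eta W/2=(1-O(\delta))(\Psi^2-1)$.
\end{proof}

\subsection{The price at every noise level and horizon}

\begin{theorem}[main theorem]\label{thm:main}
There is an absolute constant $c>0$ such that for all $k\ge2$, $T\ge1$ and $\varepsilon\in[0,\frac12]$,
\[
c\,\Psi_\varepsilon(k,T)\ \le\ \phi_\varepsilon(k,T)\ \le\ 4608\,\Psi_\varepsilon(k,T).
\]
Moreover $\phi_\varepsilon(k,T)/\Psi_\varepsilon(k,T)\to1$ uniformly as $\Psi_\varepsilon(k,T)\to\infty$. On any set of parameters, the price is bounded if and only if $\varepsilon U$ is bounded.
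\end{theorem}
\begin{proof}
The limit follows from Theorem~\ref{thm:upper} with $\varepsilon_0=\varepsilon$ and from Theorem~\ref{thm:lower}. The upper bound is Theorem~\ref{thm:order}. The lower bound follows from Theorem~\ref{thm:lower} when $\Psi$ exceeds an absolute constant, and from $\phi_\varepsilon(k,T)\ge\frac13$ otherwise. The last claim is Lemma~\ref{lem:rate}(2).
\end{proof}

\begin{corollary}[long horizons]\label{cor:fixed}
Fix $c>0$. Uniformly over $T\ge k^{1/2+c}$, as $\varepsilon\ln k\to\infty$,
\[
\phi_\varepsilon(k,T)=(1+o(1))\sqrt{\frac{\varepsilon\ln k}{2(1-\varepsilon)\ln(\varepsilon\ln k)}},
\]
and the same formula holds for $\phi_\varepsilon(k)$. One algorithm that reads only $k$ and $T$ attains this value as $k\to\infty$ for every fixed $\varepsilon\in(0,\frac12]$.
\end{corollary}
\begin{proof}
Here $\min\{c,\frac12\}L\le U\le L/2$. Hence $\ell\sim\ln(\varepsilon L)$, $\nu U\to\infty$ and $W\sim L/(2\ell)$, which gives the formula. For the last claim, enlarge the thresholds of Theorem~\ref{thm:upper} so that $h_{1/J}\ge J$. Run $\LIP(1/J,\frac12)$ with the largest $J\ge1/\delta_0$ for which $h_{1/J}\le\Psi_{1/2}(k,T)$, and act arbitrarily if there is none. Then $J\to\infty$, and every fixed $\varepsilon\in(0,\frac12]$ eventually lies in $[\frac1{2J},\frac12]$.
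\end{proof}

\begin{remark}[short horizons]
If $U\ell=o(L)$ and $\varepsilon U\to\infty$, then $W\sim U$ and the price is asymptotic to $\sqrt{\frac\varepsilon{1-\varepsilon}\ln(T/\sqrt k)}$. Thus for fixed positive noise the price diverges as soon as $k$ and $T/\sqrt k$ do. It reaches its long-horizon order when $\ln(T/\sqrt k)$ is of order $\ln k/\ln\ln k$.
\end{remark}

\section{The noise level is not free}\label{sec:eps}

At level $\varepsilon$, the profile of Theorem~\ref{thm:order} spreads its budget over a window of about $W$ values of $u$. As $\varepsilon$ varies, the width of this window varies by a factor of order $1+X$, where
\[
X=\frac{U\ln(e+U)}L .
\]
An algorithm that does not read $\varepsilon$ has to cover all these widths. We show that this costs a factor of order $\Lambda=\Lambda(k,T)=\sqrt{\ln(e+X)}$.

\begin{theorem}[unknown noise level]\label{thm:eps}
For all $k\ge2$ and $T\ge1$, with absolute constants,
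\[
\inf_{\cA}\ \sup_{\varepsilon\in[0,1/2]}\ \frac{\price_\varepsilon(\cA)}{\phi_\varepsilon(k,T)}=\Theta\big(\Lambda(k,T)\big),
\]
where the infimum is over algorithms that read $k$ and $T$ but not $\varepsilon$. The upper bound is attained at all horizons by one algorithm that reads only $k$. For $T\ge k$ and $k\to\infty$, $\Lambda\sim\sqrt{\ln\ln\ln k}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} we may replace $\phi_\varepsilon$ by $\Psi_\varepsilon$. The last assertion holds because $U=L/2$ for $T\ge k$.

\emph{Upper bound.} Let $W_\circ$ be the value of $W$ at level $\frac12$, so that $W_\circ\le W$ at every level. For a constant $C\ge32$ put $\bar A=C\Lambda\sqrt{1+U}$ and
\[
D(z)=\frac{24T}{C^2\Lambda^2\sqrt k}\cdot\frac{\one\{y\le e^U\}}{y\,(2+W_\circ+\max\{0,\ln y\})},\qquad y=\max\Big\{\sqrt k\,z,\ \frac1{\bar A}\Big\}.
\]
This function is nonincreasing and does not depend on $\varepsilon$. Direct integration gives
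\[
k\int_0^1D=\frac{24T}{C^2\Lambda^2}\Big[\frac{1+\ln\bar A}{2+W_\circ}+\ln\Big(1+\frac U{2+W_\circ}\Big)\Big].
\]
By Lemma~\ref{lem:rate}(1), $W_\circ\ge U/(2\ln(e+U))$ and $U\le2\max\{1,2X\}\,W_\circ$. The bracket is therefore $O(\ln C+\Lambda^2)$, and $D$ is a profile if $C$ is a large absolute constant.

Now fix $\varepsilon$ and put $A=C\Lambda\Psi_\varepsilon\le\bar A$. For $0\le u\le U$ we have $ue^{-\nu u/2}\le\min\{U,1/\nu\}\le2W$. At $z=e^u/(A\sqrt k)$ it follows that
\[
kzD(z)\ \ge\ \frac{24T}{C^2\Lambda^2(2+W+u)}\ \ge\ \frac{8Te^{-\nu u/2}}{C^2\Lambda^2(2+W)}\ \ge\ \frac{8\varepsilon Te^{-\nu u/2}}{A^2},
\]
where the last step uses $\Psi_\varepsilon^2\ge\varepsilon(2+W)$. By Lemma~\ref{lem:profile}, $\BIP(D)$ has price at most $144C\Lambda\Psi_\varepsilon$ at every level. Since $\Lambda$ is nondecreasing in $T$, the proof of Theorem~\ref{thm:anytime} removes the need to read $T$.

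\emph{Lower bound.} The ratio in the theorem is at least $1$, so we may assume that $X$ exceeds a large absolute constant. Then $U$ is large too, since $X\le\frac12\ln(e+U)$. Suppose that $\price_\varepsilon(\cA)\le\chi\Psi_\varepsilon$ for all $\varepsilon$, where $1\le\chi\le\Lambda$. We show that $\chi=\Omega(\Lambda)$.

Let $\pi$ be given by Lemma~\ref{lem:hidden}. We test each exponent at its own noise level. Put $u_1=2U/X$ and $u_2=U/\sqrt X$. For $u\in[u_1,u_2]$,
\begin{equation}\label{eq:range}
2\sqrt X\ \le\ \frac Lu\ \le\ \frac12\ln(e+U).
\end{equation}
Take $\beta,q,\xi$ as in \eqref{eq:u}, and let
\[
\varepsilon=\varepsilon(u)=\frac{e^{L/u}}U\le\frac12,\qquad A=A(u)=12\chi\sqrt{2\varepsilon u},\qquad v=\frac qA .
\]
At this level $\ell\ge L/u$, so $W\le u/2$. Also $\varepsilon u\ge L/U\ge2$. Hence $\Psi_\varepsilon^2\le1+\varepsilon u\le2\varepsilon u$, and $\price_\varepsilon(\cA)\le A/12$. By \eqref{eq:range},
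\[
\ln A\le\ln(17\Lambda)+\frac L{2u}\le\frac Lu,\qquad \xi\le\frac{5u}L\le1,\qquad A^\xi\le e^5 .
\]
With $x$ as in \eqref{eq:x}, we have $\ln x\ge U-u-2\ln A\ge U/2-\ln(e+U)\ge0$. Lemma~\ref{lem:hidden}, with the constant $\frac16$, gives $\pi(\eta x)\ge v$. Put $y(u)=\eta x$, where $\eta\ge2\varepsilon$ now also depends on $u$. Then
\[
y\,\pi(y)\ \ge\ \frac{\eta T}k\,A^{-2-\xi}\ \ge\ \frac T{144e^5k\chi^2u}.
\]
As $u$ increases, $\eta$ decreases and $\xi$ increases, while $(\ln A)'\ge-L/(2u^2)$. Consequently
\[
-(\ln y)'\ \ge\ 1-\frac L{u^2}\ \ge\ 1-\frac{\ln^2(e+U)}{4L}\ \ge\ \frac12 .
\]
Changing variables,
\[
\frac T{2k}\ \ge\ \int_0^\infty\pi\ \ge\ \frac12\int_{u_1}^{u_2}y\,\pi(y)\,du\ \ge\ \frac T{288e^5k\chi^2}\,\ln\frac{\sqrt X}2 .
\]
Thus $\chi^2=\Omega(\ln X)=\Omega(\Lambda^2)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:eps} is consistent with Corollary~\ref{cor:fixed}. The levels $\varepsilon(u)$ used in the lower bound are $O(U^{-1/2})$, so they tend to zero. Every fixed positive level can be served optimally by the same algorithm, but the convergence cannot be uniform in $\varepsilon$.
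\end{remark}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Question & Li~\cite{Li26} & This paper\\
\midrule
$\phi_\varepsilon(k)/\Phi(k)$ for fixed $\varepsilon$, large $k$ & in $\big[\frac\varepsilon{8192},\,64\frac{b^2}{a^2}\big]$ & tends to $\sqrt{\varepsilon/(2(1-\varepsilon))}$\\[3pt]
Bounded price for $T\ge16k$ & if $\varepsilon=O(1/k)$ & iff $\varepsilon=O(1/\log k)$\\[3pt]
Horizons with matching bounds & worst case over $T\ge16k$ & every $T\ge1$\\[3pt]
Extra cost of unknown $\varepsilon$, $T\ge k$ & not determined & $\Theta(\sqrt{\log\log\log k})$\\
\bottomrule
\end{tabular}
\caption{The price of knowing neither $m$ nor $\beta$ under multiplicative noise. The last row is the worst case over $\varepsilon\in[0,\frac12]$.}
\end{table}

\section{Positioning and open problems}\label{sec:discussion}

\paragraph{Positioning.} The closest work is~\cite{Li26}, and several ingredients are taken from it. These are greedy probing with random weights, independent inclusion of arms, the telescoping bound on decoy work, the deletion coupling of Lemma~\ref{lem:greedy}(1), decreasing depth schedules, the doubling argument and the hidden-growth instances. The common-history argument behind the lower bound goes back to~\cite{BR25}.

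In~\cite{Li26} the depth schedule and the greedy rule belong to separate algorithms, and the schedule has to carry the comparator all the way to the target level. In $\BIP$ it only has to carry the comparator through the part of its growth that noise can hide. This is the source of the factor $\varepsilon$ in $\Psi^2$.

The index $\hat f_i(n)/n$ of $\LIP$ is a randomized, scale-free relative of the linear threshold test of~\cite{BR25}, whose analysis also credits the reward earned on abandoned arms. Bounding a true slope by means of the noise band appears, for single increments, in~\cite[App.~B]{Li26}. The sharp constant comes from combining Lemma~\ref{lem:work} with the time discount of Lemma~\ref{lem:hidden}. Hedging between depth and breadth at a logarithmic cost is familiar from Hyperband~\cite{LJDRT18}, and Carpentier and Locatelli~\cite{CL16} prove a logarithmic price of adaptation in best-arm identification. Those results concern different objectives.

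\paragraph{Open problems.}
\begin{enumerate}[leftmargin=*]
\item The algorithm that attains the leading constant reads $T$. Theorem~\ref{thm:anytime} shows that an unknown horizon does not change the order. Does it change the constant?
\item When $\varepsilon U$ is bounded we determine the price only up to absolute constants. Does $\phi_{c/\ln k}(k)$ converge for fixed $c$, and to what function of $c$?
\item We make no attempt to optimize the error term in Theorem~\ref{thm:main}, and our proof makes it small only for very large $k$. What is the second-order term?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{BGRS26}
A.~Blum, M.~Garicano, K.~Ravichandran and D.~Sharma.
Algorithm design and stronger guarantees for the improving multi-armed bandits problem.
In \emph{UAI}, PMLR 337:585--619, 2026. arXiv:2511.10619.

\bibitem{BR25}
A.~Blum and K.~Ravichandran.
Nearly-tight approximation guarantees for the improving multi-armed bandits problem.
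In \emph{ALT}, PMLR 272, 2025. arXiv:2404.01198.

\bibitem{CL16}
A.~Carpentier and A.~Locatelli.
Tight (lower) bounds for the fixed budget best arm identification bandit problem.
In \emph{COLT}, 2016. arXiv:1605.09004.

\bibitem{HKR16}
H.~Heidari, M.~Kearns and A.~Roth.
Tight policy regret bounds for improving and decaying bandits.
In \emph{IJCAI}, 2016.

\bibitem{LJDRT18}
L.~Li, K.~Jamieson, G.~DeSalvo, A.~Rostamizadeh and A.~Talwalkar.
Hyperband: a novel bandit-based approach to hyperparameter optimization.
\emph{Journal of Machine Learning Research} 18, 2018. arXiv:1603.06560.

\bibitem{Li26}
X.~Li.
Prior-free competitive ratios for improving bandits: scale, curvature and horizon are free, but not jointly under noise.
arXiv:2609.17595, 2026.

\bibitem{Pat23}
V.~Patil, V.~Nair, G.~Ghalme and A.~Khan.
Mitigating disparity while maximizing reward: tight anytime guarantee for improving bandits.
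In \emph{IJCAI}, 2023. arXiv:2208.09254.

\end{thebibliography}

\end{document}
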